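\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper, total={6in, 9in}]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{The breakdown point of $\beta$-divergence regression networks:\\
a correction with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression neural networks can be protected from outliers by training them with a $\beta$-divergence.
The main guarantee of Ghosh and Jana (2026) for this method, called rRNet, states that its asymptotic breakdown point
is $1/2$ for $0<\beta\le1$ and $0$ for $\beta=0$.
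This theorem cannot be proved at its stated strength, because the value $1/2$ is false under its hypotheses.
We give an explicit counterexample and compute the true value for all networks with a free output bias,
including all unconstrained multilayer perceptrons.
It does not depend on the architecture and is always strictly below $1/2$.
We then recover $1/2$ when the outliers are no more concentrated than the model noise,
a condition which is also necessary for outliers of a fixed scale from the model family.
These results follow from one elementary lemma, proved by two pointwise bounds on the loss.
The assertions of the original theorem about $\beta=0$ and about the error scale are correct,
and we prove them in full generality.
\end{abstract}

\section{Introduction}\label{intro}

Least squares training lets a few grossly wrong responses move a regression neural network (NN) arbitrarily far.
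One remedy is to minimize the density power divergence (DPD), or $\beta$-divergence, of \cite{basu1998},
under which a distant observation adds only a bounded amount to the loss.
\cite{gj2026} developed this approach for general regression NNs with unknown error scale, under the name rRNet.
Their principal result (Theorem~5.1 there) concerns its asymptotic breakdown point (ABP),
the largest proportion of contamination under which the fitted values and the fitted scale stay bounded.
It asserts that the ABP is $1/2$ for every $\beta\in(0,1]$, and $0$ for maximum likelihood ($\beta=0$).

Earlier work shows that a bounded loss does not by itself give the value $1/2$.
\cite{huber1984} computed the breakdown point of location M-estimators with bounded loss and found it to be typically smaller.
\cite{basu1998} obtained $\beta/(1+\beta)^{3/2}$ for joint DPD estimation of a normal mean and variance,
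while \cite{gb2013} obtained $1/2$ for location-type models with fixed scale.
Building on the method of \cite{park2004}, \cite{roy2023} derived lower bounds for general parametric models,
and \cite{jana2025} carried such bounds over to non-homogeneous observations.
The last two papers explicitly assume an inequality limiting how well a diverging model can fit the contamination
(their conditions (BP3) and (B4), respectively).
The theorem of \cite{gj2026} has no such hypothesis.
Its proof partitions the sample space according to which density is largest,
and takes limits of the divergence on each piece.

In this article, we show that the theorem is false as stated, and give a short proof of a corrected version.
We use only the part of the DPD that is linear in the data distribution.
Inside a large box of locations and scales, the outliers contribute almost nothing to this criterion;
outside it, the clean data contribute almost nothing.
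Breakdown is therefore decided by comparing two numbers.
No partition of the sample space, limit of divergences, or identifiability result is needed.
The idea of comparing a fit to the bulk with a fit to the outliers is classical, and we take it from
\cite{huber1984} and \cite{basu1998}.
What we add is the observation that an output bias realizes the best fit at all design points at once.
This makes the comparison exact for networks, rules out the escape of even one fitted value,
and yields a formula for the ABP under the lower bound on the scale that rRNet imposes.

Section~\ref{setup} fixes the model and rewrites the loss.
Section~\ref{BP} contains the comparison lemma, the counterexample and the corrected theorems.
Section~\ref{gauss} evaluates the ABP for Gaussian noise, and Section~\ref{conclusion} records the limits of our results.
The proofs, which use no result from the papers above, are in Appendix~\ref{pf}.

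\section{The rRNet functional under contamination}\label{setup}

\subsection{Regression NN: Setup and assumptions}

Fix features $\bm x_1,\bm x_2,\ldots$ and a network $\mu(\bm x,\bm\theta)$, $\bm\theta\in\Theta$.
The error scale $\sigma$ ranges over $[\sigma_0,\infty)$ for a given $\sigma_0>0$.
The true parameters are $\bm\theta_*$ and $\sigma_*>\sigma_0$, and we put $\mu_i=\mu(\bm x_i,\bm\theta_*)$.
A clean response at $\bm x_i$ has the law $F_i$ of $\mu_i+\sigma_*Z$, where $Z$ has density $f$.
The observed response has law
\[
G_{i,m}=(1-\epsilon)F_i+\epsilon K_{i,m},\qquad i,m\ge1 .
\]
We make the following assumptions on the noise and the contamination.
\begin{itemize}
\item[(A0)] The density $f$ is positive, continuous and log-concave on $\mathbb R$.
\item[(A1)] The laws $K_{i,m}$ have densities $k_{i,m}$, the limit
$\lim_m n^{-1}\sum_{i\le n}\int k_{i,m}^{1+\beta}$ is finite for each $n$,
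and $\sup_iK_{i,m}(B)\to0$ as $m\to\infty$ for each compact $B\subset\mathbb R$.
\end{itemize}
These are the assumptions of \cite{gj2026}, except that they also standardize $f$ and require strict log-concavity almost everywhere.
Their remaining hypothesis, (N0), asks that the network be measurable and identifiable up to its symmetries.
We do not use these further conditions, but our counterexample satisfies them.

Under (A0), $\rho=-\log f$ is convex and $e^{-\rho}$ is integrable, so
\begin{equation}\label{tail}
\rho(s)\ge c_1|s|-c_2\qquad\text{for some } c_1,c_2>0\text{ and all }s.
\end{equation}
Thus $f$ has a mode $s_0$, is monotone on either side of it, and vanishes at infinity.

The rRNet functional $(\bm\theta_{n,m},\sigma_{n,m})$ is a minimizer over $\Theta\times[\sigma_0,\infty)$ of
\[
\mathcal L(\bm\theta,\sigma)=\frac1n\sum_{i=1}^n\int V_\beta\big(y-\mu(\bm x_i,\bm\theta),\sigma\big)\,dG_{i,m}(y),
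\]
where $V_0(u,\sigma)=\log\sigma+\rho(u/\sigma)$ and
\[
V_\beta(u,\sigma)=\sigma^{-\beta}\left[\int f^{1+\beta}-\Big(1+\frac1\beta\Big)f^\beta(u/\sigma)\right]+\frac1\beta,
\qquad\beta>0 .
\]
Given a class of contaminating sequences, call $\epsilon$ \emph{tolerated} if
\begin{equation}\label{bounded}
\limsup_{n\to\infty}\,\limsup_{m\to\infty}\,
\max\Big\{\max_{i\le n}|\mu(\bm x_i,\bm\theta_{n,m})|,\ \sigma_{n,m}\Big\}<\infty
\end{equation}
for every sequence in the class and every choice of minimizers.
The ABP is the supremum of the tolerated $\epsilon\in[0,1/2]$, with $\sup\emptyset=0$.
For the class (A1) we denote it by $\epsilon_\beta^*$.
Theorem~5.1 of \cite{gj2026} claims that (A0) and (N0) imply $\epsilon_0^*=0$ and $\epsilon^*_\beta=1/2$ for $0<\beta\le1$.

Some of our results use two more conditions, numbered to avoid a clash with theirs.
\begin{itemize}
\item[(N3)] The true means are bounded: $\sup_i|\mu_i|<\infty$.
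\item[(N4)] For each $a\in\mathbb R$, some $\bm\theta\in\Theta$ satisfies $\mu(\bm x_i,\bm\theta)=\mu_i+a$ for all $i$.
\end{itemize}
Condition (N3) is implicit in the problem, since without it \eqref{bounded} fails even for clean data.
Condition (N4) holds whenever the network has a linear output with an unrestricted bias.
In particular, it holds for the multilayer perceptrons of \cite{gj2026} with $\Theta=\mathbb R^d$.

\begin{remark}
The definition, like the original one, presupposes that minimizers exist.
We prove that they do in all our counterexamples.
The breakdown results and their proofs also apply to approximate minimizers
whose excess loss tends to zero as $m\to\infty$ for each $n$.
\qed
\end{remark}

\subsection{The population-level loss as an average score}

Let $0<\beta\le1$, and define
\[
w(s)=\Big(\frac{f(s)}{f(s_0)}\Big)^\beta\in(0,1],\qquad
\bar w=E\,w(Z)<1,\qquad
\kappa=\frac{\beta\bar w}{1+\beta}<\frac12 .
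\]
For a law $Q$ on $\mathbb R$ and $\sigma>0$, put
\[
W_Q(a,\sigma)=\int w\Big(\frac{y-a}{\sigma}\Big)\,dQ(y),\qquad h_Q(\sigma)=\sup_{a\in\mathbb R}W_Q(a,\sigma).
\]
The function $h_Q$ measures the concentration of $Q$ at scale $\sigma$, and does not change when $Q$ is translated.
Let $P$ be the law of $\sigma_*Z$, write $h=h_P$, and let $Q_{i,m}$ be $K_{i,m}$ translated by $-\mu_i$.

In terms of the offsets $a_i=\mu(\bm x_i,\bm\theta)-\mu_i$, substitution gives
$\mathcal L=\frac1\beta-(1+\frac1\beta)f(s_0)^\beta S$, where
\begin{equation}\label{score}
S=\frac1n\sum_{i=1}^nS_{i,m}(a_i,\sigma),\qquad
S_{i,m}(a,\sigma)=\frac{(1-\epsilon)W_P(a,\sigma)+\epsilon W_{Q_{i,m}}(a,\sigma)-\kappa}{\sigma^\beta}.
\end{equation}
So rRNet maximizes the \emph{score} $S$.
The best score obtainable from a single component of mass $t$ and concentration $H:[\sigma_0,\infty)\to[0,1]$ is
\[
\Phi(t,H)=\sup_{\sigma\ge\sigma_0}\frac{tH(\sigma)-\kappa}{\sigma^\beta}.
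\]
For the clean component we write $A_\epsilon=\Phi(1-\epsilon,h)$.
As $\sigma\to\infty$, we have $h(\sigma)\ge E\,w(s_0+\sigma_*Z/\sigma)\to1$.
Since $\kappa<1/2$, it follows that
\begin{equation}\label{positive}
A_\epsilon>0\qquad\text{for all }\epsilon\in[0,1/2].
\end{equation}

\section{Global robustness: Exact breakdown analysis}\label{BP}

\subsection{A comparison lemma and a counterexample}

The following lemma says that the network follows whichever component offers the higher score.

\begin{lemma}[Comparison]\label{LEM}
Assume (A0), (N3) and (N4), and let $0<\beta\le1$ and $0\le\epsilon\le1/2$.
\begin{itemize}
\item[(a)] If (A1) holds, $h_{K_{i,m}}\le H$ for all $i,m$, and $\Phi(\epsilon,H)<A_\epsilon$, then \eqref{bounded} holds.
Here (N4) may be omitted if $f$ is symmetric about zero.
\item[(b)] Let $Q$ have a bounded density, and let $K_{i,m}$ be $Q$ translated by $\mu_i+m$.
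Then (A1) holds. If $\Phi(\epsilon,h_Q)>A_\epsilon$, then minimizers exist for all $n,m$,
and every choice of them makes the inner limit superior in \eqref{bounded} infinite for every $n$.
\end{itemize}
\end{lemma}

Part (b) refutes the claimed value $1/2$, using a contaminating sequence that \cite{gj2026} list as admissible.

\begin{example}[Breakdown at 40\% contamination]\label{EX}
Let $f$ be standard normal, $\beta=1$, $\sigma_0=1$ and $\sigma_*=100$.
Take $\mu(x,\bm\theta)=\theta_0+\theta_1x$ on $\Theta=\mathbb R^2$, with $\bm\theta_*=\bm0$ and $x_i$ alternately $0$ and $1$.
This model is identifiable. Any other network satisfying (N4) with all $\mu_i=0$ gives the same calculation.
Let $k_{i,m}=\mathbf 1_{[m,m+1]}$, so that $Q$ is uniform on $[0,1]$.

Here $w(s)=e^{-s^2/2}$ and $\kappa=2^{-3/2}<0.354$. Also
\[
h(\sigma)=\frac{\sigma}{\sqrt{\sigma^2+100^2}}\le\frac{\sigma}{100},\qquad
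h_Q(1)\ge\int_{-1/2}^{1/2}\Big(1-\frac{s^2}2\Big)ds=\frac{23}{24}.
\]
For every $\epsilon\in[0.4,0.5]$, therefore,
\[
A_\epsilon\le0.006<0.029<0.4\cdot\tfrac{23}{24}-\kappa\le\Phi(\epsilon,h_Q).
\]
By Lemma~\ref{LEM}(b), none of these proportions is tolerated. Hence $\epsilon_1^*\le0.4$.
\qed
\end{example}

\begin{remark}
The error in the original proof \citep[Appendix~C.8]{gj2026} is the claim that
$n^{-1}\sum_i\int f_{i,m}^\beta k_{i,m}\to0$ whenever the model densities $f_{i,m}$ come from a diverging parameter sequence.
The model can diverge together with the outliers.
If $f_{i,m}=k_{i,m}$ has location $\mu_i+m$ and fixed scale $\sigma$,
each integral equals the positive constant $\sigma^{-\beta}\int f^{1+\beta}$.
\qed
\end{remark}

\subsection{The breakdown point under the original contamination class}

The failure is not caused by the constants chosen in Example~\ref{EX}.
Applying Part (a) of the lemma with $H\equiv1$, and Part (b) with a narrow $Q$, gives matching bounds.

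\begin{theorem}[Exact ABP]\label{THM:exact}
Assume (A0), (N3) and (N4), and let $0<\beta\le1$. With $r(\sigma)=(\sigma/\sigma_0)^\beta$, we have
\begin{equation}\label{formula}
\epsilon_\beta^*=\sup_{\sigma\ge\sigma_0}\frac{h(\sigma)+\kappa\,(r(\sigma)-1)}{h(\sigma)+r(\sigma)} .
\end{equation}
Moreover, $\kappa<\epsilon_\beta^*<1/2$.
\end{theorem}

Thus rRNet has a positive ABP that depends on neither the design nor the depth, width or activations of the network.
The ratio in \eqref{formula} is a weighted mean of $h/(1+h)$ and $\kappa$.
The first is a population analogue of the fixed-scale value of \cite{huber1984}.
For normal errors, the second is the value of \cite{basu1998}.

\subsection{Recovering the 50\% guarantee}

A minority of outliers can win only by being more concentrated than the clean data.
The next condition excludes this.
\begin{itemize}
\item[(A2)] $h_{K_{i,m}}(\sigma)\le h(\sigma)$ for all $i,m$ and all $\sigma\ge\sigma_0$.
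\end{itemize}
It holds for all \emph{additive} outliers, that is, when $K_{i,m}$ is the law of $U_{i,m}+\sigma_*Z$
with $U_{i,m}$ arbitrary and independent of $Z$.
Indeed, in that case $W_{K_{i,m}}(a,\sigma)=E\,W_P(a-U_{i,m},\sigma)\le h(\sigma)$.

\begin{theorem}[Corrected 50\% guarantee]\label{THM:half}
Assume (A0) and (N3), and suppose that either (N4) holds or $f$ is symmetric about zero.
Then, for every $0<\beta\le1$, the ABP against sequences satisfying (A1) and (A2) is $1/2$.
\end{theorem}

For Gaussian, Laplace or logistic noise, this covers every architecture.
Within the model family, the added condition on the outliers is sharp.

\begin{corollary}\label{COR}
Under the assumptions of Theorem~\ref{THM:exact}, fix $\tau>0$.
Consider the class in which $K_{i,m}$ is the law of $b_{i,m}+\tau Z$, for constants with $\inf_i|b_{i,m}|\to\infty$.
The ABP against this class is $1/2$ if and only if $\tau\ge\sigma_*$.
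\end{corollary}

Finally, the other two assertions of the original theorem need none of (N3), (N4) and (A2).

\begin{prop}\label{PROP}
Assume (A0), and let the network be arbitrary.
\begin{itemize}
\item[(a)] If $0<\beta\le1$ and $\epsilon<1/2$, then, for all contaminating laws and all $n,m$,
\[
\sigma_{n,m}\le\sigma_*\Big[\bar w\Big(\frac1{1+\beta}-\epsilon\Big)\Big]^{-1/\beta}.
\]
\item[(b)] If $\beta=0$, additive outliers satisfying (A1) cause breakdown for every $\epsilon>0$. Hence $\epsilon_0^*=0$.
\end{itemize}
\end{prop}

By Part (a), any breakdown below $1/2$ with $\beta\in(0,1]$ is a breakdown of the predictions alone.
In particular, the original statement is true for networks whose outputs are uniformly bounded over $\Theta$ and the design.

\section{Numerical illustration: Gaussian noise}\label{gauss}

For standard normal $f$, a Gaussian integral gives
\[
h(\sigma)=\frac{\sigma}{\sqrt{\sigma^2+\beta\sigma_*^2}},\qquad \kappa=\frac{\beta}{(1+\beta)^{3/2}}.
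\]
The ratio in \eqref{formula} equals $\kappa+\{(1-\kappa)h-\kappa\}/(h+r)$,
which is at most $\kappa+h/r\le\kappa+h^\beta/r$. Hence
\[
\kappa<\epsilon^*_\beta\le\kappa+\Big(\frac{\sigma_0}{\sigma_*\sqrt\beta}\Big)^{\beta},
\]
and the ABP tends to the value of \cite{basu1998} as $\sigma_0/\sigma_*\to0$.

Table~\ref{tab} uses $\sigma_0=0.001$ and $\sigma_*=0.1$, as in the first four simulation designs of \cite{gj2026}.
Those simulations stop at 30\% contamination, which is below every ABP in the table.

\begin{table}[h]
\centering
\caption{Numerical values of \eqref{formula} for Gaussian noise with $\sigma_0/\sigma_*=0.01$}\label{tab}
\begin{tabular}{l|ccccc}
\hline
$\beta$ & 0.1 & 0.3 & 0.5 & 0.7 & 1\\ \hline
$\epsilon_\beta^*$ & 0.396 & 0.305 & 0.302 & 0.324 & 0.355\\
$\kappa$ & 0.087 & 0.202 & 0.272 & 0.316 & 0.354\\ \hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{conclusion}

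We have not proved Theorem~5.1 of \cite{gj2026} as stated, and Example~\ref{EX} shows that no proof exists.
For networks with a free output bias, one can keep its contamination class and replace $1/2$ by \eqref{formula},
or keep $1/2$ and add (A2).
Its assertions about the scale and about $\beta=0$ stand unchanged.

Without (N4), the proofs show that \eqref{formula} is still a lower bound on the ABP when $f$ is symmetric.
We give no general guarantee for the predictions when (N4) and symmetry both fail.
Like the original theorem, our results concern global minimizers of the population loss under contamination of the responses.
They do not address leverage points or the local minima that a training algorithm may reach.

\appendix
\section{Proofs of the results}\label{pf}

\subsection{Proof of Lemma \ref{LEM}}

Write $A=A_\epsilon$, and let $D_R=[-R,R]\times[\sigma_0,R]$ for $R\ge\sigma_0$.
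We use two consequences of the fact that $w$ is continuous, bounded by $1$, and vanishes at infinity.
First, for any fixed law $Q$,
\begin{equation}\label{far}
\sigma^{-\beta}W_Q(a,\sigma)\text{ is continuous on }\mathbb R\times[\sigma_0,\infty)
\text{ and tends to $0$ as }|a|+\sigma\to\infty .
\end{equation}
Indeed, this function is at most $\sigma^{-\beta}$, and dominated convergence applies along sequences with bounded $\sigma$.

Second, for $(a,\sigma)\in D_R$ and $T>R$,
\[
W_{Q_{i,m}}(a,\sigma)\le Q_{i,m}([-T,T])+\sup_{|s|\ge(T-R)/R}w(s).
\]
Under (A1) and (N3), the first term tends to zero as $m\to\infty$, uniformly in $i$.
The second tends to zero as $T\to\infty$.
So, for each $R$, there are numbers $e_m\ge0$ with $e_m\to0$ such that
\begin{equation}\label{inside}
S_{i,m}\le A+e_m\quad\text{on }D_R,\text{ for all }i .
\end{equation}

\smallskip\noindent
Part (a):\\
Put $\delta=\frac12\{A-\Phi(\epsilon,H)\}>0$.
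By \eqref{far}, choose $R$ so that $\sigma^{-\beta}W_P\le\delta$ outside $D_R$. Then
\begin{equation}\label{outside}
S_{i,m}\le\delta+\Phi(\epsilon,H)=A-\delta\quad\text{outside }D_R,\text{ for all }i,m.
\end{equation}
If even one pair $(a_i,\sigma)$ lies outside $D_R$, averaging \eqref{inside} and \eqref{outside} gives $S\le A+e_m-\delta/n$.
For fixed $n$, this is less than $A$ once $m$ is large.

On the other hand, (N4) lets us set all $a_i$ equal to any chosen $a$.
Dropping the non-negative outlier term in \eqref{score} and optimizing over $(a,\sigma)$ gives $\sup S\ge A$.
Hence, for large $m$, every maximizer of $S$ has all its pairs in $D_R$.
Since $R$ does not depend on $n$, the left side of \eqref{bounded} is at most $R+\sup_i|\mu_i|$.

If $f$ is symmetric, then $w=\int_0^1\mathbf 1\{w>t\}\,dt$ is a mixture of indicators of centered intervals.
Among intervals of a given length, the centered one has the greatest $P$-probability.
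Thus $h(\sigma)=W_P(0,\sigma)$, and $\bm\theta_*$ itself gives $\sup S\ge A$ without (N4).

\smallskip\noindent
Part (b):\\
Assumption (A1) follows from (N3), since all $k_{i,m}$ are translates of one bounded density.
Choose $(b,\tau)$ with $\tau\ge\sigma_0$ and $A':=\tau^{-\beta}\{\epsilon W_Q(b,\tau)-\kappa\}>A$.
The functions $S_{i,m}$ do not depend on $i$, and $S_{i,m}(m+b,\tau)\ge A'>0$.
By \eqref{far}, this common function is continuous and has non-positive limit superior at infinity, so it attains its maximum.
By (N4), the network attains that maximum at all design points simultaneously.
So $S$ has a maximizer, and $\max S\ge A'$.

For any fixed $R$, \eqref{inside} shows that a fit with all pairs in $D_R$ has score at most $A+e_m<A'$ for large $m$.
Therefore $\max\{\max_{i\le n}|a_i|,\sigma\}\to\infty$ along every sequence of maximizers.
\qed

\subsection{Proof of Theorem \ref{THM:exact}}

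Let $\bar\epsilon$ be the right side of \eqref{formula}.
Solving $(1-\epsilon)h-\kappa>r(\epsilon-\kappa)$ for $\epsilon$ shows that
\begin{equation}\label{equiv}
\epsilon<\bar\epsilon\iff A_\epsilon>\sigma_0^{-\beta}(\epsilon-\kappa).
\end{equation}
Let $\epsilon\in[0,1/2]$. If $\epsilon<\bar\epsilon$, then
$\Phi(\epsilon,1)=\max\{0,\sigma_0^{-\beta}(\epsilon-\kappa)\}<A_\epsilon$ by \eqref{positive} and \eqref{equiv}.
So $\epsilon$ is tolerated, by Lemma~\ref{LEM}(a).

If $\epsilon>\bar\epsilon$, then
$A_\epsilon\le A_{\bar\epsilon}\le\sigma_0^{-\beta}(\bar\epsilon-\kappa)<\sigma_0^{-\beta}(\epsilon-\kappa)$.
For $Q$ uniform on a sufficiently short interval, $h_Q(\sigma_0)$ is as close to $w(s_0)=1$ as we wish.
Then $\Phi(\epsilon,h_Q)>A_\epsilon$, and $\epsilon$ is not tolerated, by Lemma~\ref{LEM}(b).

It remains to check that $\kappa<\bar\epsilon<1/2$.
The ratio in \eqref{formula} is the mean of $h/(1+h)\le1/2$ and $\kappa<1/2$ with weights $1+h\le2$ and $r-1$.
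It exceeds $\kappa$ for large $\sigma$, because $h\to1$.
Where $r\ge3$, it is at most $\frac12(\frac12+\kappa)<\frac12$.
On the compact range of $\sigma$ where $r\le3$, \eqref{far} shows that $W_P$ attains a maximum $h_1$.
We have $h_1<1$, because $P$ has full support and $w$ vanishes at infinity.
On that range the ratio is at most $\max\{\kappa,h_1/(1+h_1)\}<1/2$.
\qed

\subsection{Proof of Theorem \ref{THM:half}}

Let $\epsilon<1/2$ and $\lambda=\epsilon/(1-\epsilon)<1$.
Since $\epsilon h-\kappa\le\lambda\{(1-\epsilon)h-\kappa\}$, we get
$\Phi(\epsilon,h)\le\lambda A_\epsilon<A_\epsilon$ from \eqref{positive}.
Now apply Lemma~\ref{LEM}(a) with $H=h$.
\qed

\subsection{Proof of Corollary \ref{COR}}

We first show that $h$ is strictly increasing on $(0,\infty)$. Write
\[
h(\sigma)=\max_bE\,w\big(s_0+(\sigma_*Z-b)/\sigma\big).
\]
The maximum is attained because the expectation is positive, continuous in $b$, and vanishes as $|b|\to\infty$.
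For $0<\lambda<1$, unimodality gives $w(s_0+\lambda t)\ge w(s_0+t)$ for all $t$.
Equality for all $t$ would, by iteration, force $w\equiv1$. So the inequality is strict on some interval.
Since $f>0$, increasing $\sigma$ strictly increases the expectation for each $b$, and hence increases $h$.

Let $Q$ be the law of $\tau Z$, so that $h_Q(\sigma)=h(\sigma\sigma_*/\tau)$.
The class satisfies (A1). If $\tau\ge\sigma_*$, it also satisfies (A2), and Theorem~\ref{THM:half} applies.
If $\tau<\sigma_*$, then $h_Q>h$ everywhere.
The supremum defining $A_{1/2}$ is attained, by \eqref{positive} and \eqref{far}, so $\Phi(1/2,h_Q)>A_{1/2}$.
As $\Phi$ is $\sigma_0^{-\beta}$-Lipschitz in its first argument,
$\Phi(\epsilon,h_Q)>A_\epsilon$ for all $\epsilon$ sufficiently close to $1/2$.
By Lemma~\ref{LEM}(b), the ABP is below $1/2$.
\qed

\subsection{Proof of Proposition \ref{PROP}}

\noindent
Part (a):\\
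By \eqref{score}, a fit of scale $\sigma$ has score at most $\sigma^{-\beta}$.
Comparing a maximizer with $(\bm\theta_*,\sigma_*)$ gives
\[
\sigma_{n,m}^{-\beta}\ge\sigma_*^{-\beta}\{(1-\epsilon)\bar w-\kappa\}
=\sigma_*^{-\beta}\,\bar w\Big(\frac1{1+\beta}-\epsilon\Big)>0 .
\]

\noindent
Part (b):\\
Let $K_{i,m}$ be the law of $m+\sigma_*Z$ for all $i$. These are additive outliers satisfying (A1).
Fix $n$ and $\epsilon>0$.
By \eqref{tail}, $E|Z|$ is finite. So is $E|\rho(Z)|$, because $f|\log f|$ is at most a constant times $\sqrt f$.

Consider the fit $(\bm\theta_*,\sigma=m)$ for large $m$.
Its standardized residuals are $(c+\sigma_*Z)/m$ with $c=0$ or $c=m-\mu_i$.
Each is a convex combination of $Z$ and $c/(m-\sigma_*)\in[-2,2]$.
By convexity, its $\rho$-value is at most $|\rho(Z)|+\max_{|s|\le2}|\rho(s)|$.
Therefore $\inf\mathcal L\le\log m+O(1)$.

In contrast, if $\max_{i\le n}|\mu(\bm x_i,\bm\theta)|\le R$ and $\sigma\le R$, then \eqref{tail} gives
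\[
\mathcal L(\bm\theta,\sigma)\ge\log\sigma_0-c_2+\frac{\epsilon c_1}{R}\big(m-R-\sigma_*E|Z|\big),
\]
which grows linearly in $m$.
So, for each $R$, no such fit is a minimizer once $m$ is large, and \eqref{bounded} fails.
\qed

\end{document}
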